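\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1.0in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{statement}[theorem]{Statement}
\newtheorem{question}[theorem]{Question}
\DeclareMathOperator{\tr}{trace}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{On sums of squares for the fourth Bessis-Moussa-Villani coefficient:\\ a matrix size threshold linear in the degree}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For every even $m$, we prove that the coefficient of $t^4$ in $\tr((A+tB)^m)$ is a sum of squares in the entries of the $n\times n$ symmetric matrices $A$ and $B$ whenever $n\le 2m/3$. This range is optimal up to a constant factor: if $8$ divides $m$ and $n\ge 3m+5$, there is no such certificate, even for diagonal $A$.
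\end{abstract}

\section{Introduction}

The following statement was proposed in 1975 by Bessis, Moussa, and Villani (see~\cite{BMV}) and is now a theorem of Stahl (see~\cite{Stahl}). We give the equivalent form found by Lieb and Seiringer in~\cite{LS}.
\begin{statement}\label{statement:bmv}
If $A$ and $B$ are positive semidefinite, then $\tr((A+tB)^m)$ has non-negative coefficients as a polynomial in $t$.
\end{statement}
The coefficient of $t^r$ is the trace of $S_{m,r}(A,B)$, the sum of the words of length $m$ in $A$ and $B$ that contain $B$ exactly $r$ times. H\"agele (see~\cite{Haegele}), Klep and Schweighofer (see~\cite{KS}), and Burgdorf (see~\cite{Burgdorf}) proved cases of Statement~\ref{statement:bmv} by writing $S_{m,r}(X^2,Y^2)$ as a sum of Hermitian squares and commutators. The limits of this method were determined in~\cite{Cafuta,CDTA,Landweber}.

In~\cite{CDTA}, Collins, Dykema, and Torres-Ayala raised a variant without semidefiniteness, which for real matrices reads:
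\begin{question}\label{question:cdta}
If $A$ and $B$ are symmetric, and $m$ and $r$ are even, is $\tr S_{m,r}(A,B)\ge0$?
\end{question}
The answer is yes, by a theorem of Hein\"avaara (apply Corollary~1.2 of~\cite{Heinavaara} to $x^m$; for $r=4$ see also~\cite{Planes}). His proof is analytic, and it leaves open whether this non-negative polynomial is a sum of squares.

Certificates valid for every matrix size are known when $r=2$ (see~\cite{CDTA}), and when $r=4$ and $m\equiv2\pmod4$ (see~\cite{Burgdorf,CDTA}). In these cases $S_{m,r}(A,B)$ itself is a sum of Hermitian squares and commutators. By Proposition~3.8 of~\cite{CDTA}, $S_{8,4}(A,B)$ is not of this form. Kim, Miller, and Zinnel (see~\cite{KMZ}) therefore worked with the commuting entries of $n\times n$ matrices. They gave a certificate for $(m,r)=(4,2)$ and all $n$, and a computer-assisted one for $(m,r)=(8,4)$ and $n\le5$, constructed with $A$ diagonal. Green and Kim (see~\cite{GK}) later treated $(m,r)=(6,2)$ in the same variables.

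In Theorem~\ref{theorem:positive}, we extend the $(8,4)$ result of~\cite{KMZ} to $(m,4)$ for every even $m$. The range of $n$ grows linearly with $m$, and $A$ need not be diagonal. In Theorem~\ref{theorem:negative}, we show that linear growth is the most one can have when $8$ divides $m$. Neither proof uses a computer.

\section{Background and Summary of Results}

Let $A$ and $B$ be $n\times n$ symmetric matrices whose entries $a_{\{i,j\}}$ and $b_{\{i,j\}}$ are commuting variables. Write $m=2\ell+4$ with $\ell\ge0$, and define
\begin{equation}\label{eq:H}
T(a,b,c,d)=\tr(A^aBA^bBA^cBA^dB),\qquad H=\sum_{a+b+c+d=2\ell}T(a,b,c,d),
\end{equation}
the sum being over non-negative integers. The value of $T$ is unchanged when its arguments are rotated or reversed. Comparing coefficients of $t^3$ in $\frac{d}{dt}\tr((A+tB)^m)=m\tr((A+tB)^{m-1}B)$ shows that the coefficient of $t^4$ in $\tr((A+tB)^m)$ is $\frac m4H$.

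Section~\ref{section:positive} contains the proof of our first result.
\begin{theorem}\label{theorem:positive}
Let $m\ge4$ be even and let $n\le 2m/3$. Then the coefficient of $t^4$ in $\tr((A+tB)^m)$ is a sum of squares of real polynomials in the variables $a_{\{i,j\}}$ and $b_{\{i,j\}}$.
\end{theorem}
The new content is the case where $4$ divides $m$. For $m=8$ the range is $n\le 5$, as in~\cite{KMZ}. The opposite bound is proved in Section~\ref{section:negative}.
\begin{theorem}\label{theorem:negative}
Let $m$ be a positive multiple of $8$ and let $n\ge3m+5$. Then the coefficient of $t^4$ in $\tr((A+tB)^m)$ is not a sum of squares of real polynomials. This remains so when $A$ is restricted to be diagonal and $B$ to have zero diagonal.
\end{theorem}
Exchanging $A$ and $B$ gives the same two theorems for the coefficient of $t^{m-4}$.

A certificate for size $n$ yields one for size $n-1$ on setting the last rows and columns to zero. Hence there is a threshold $N(m)\le\infty$ such that $H$ is a sum of squares exactly when $n\le N(m)$.
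\begin{corollary}\label{corollary:threshold}
If $m$ is a positive multiple of $8$, then
\[\lfloor 2m/3\rfloor\le N(m)\le 3m+4,\]
and $S_{m,4}(A,B)$ is not a sum of Hermitian squares and commutators.
\end{corollary}
Indeed, taking the trace of such a non-commutative representation would give $N(m)=\infty$. This extends Proposition~3.8 of~\cite{CDTA} from $m=8$ to all multiples of $8$.

\section{Proof of Theorem~\ref{theorem:positive}}\label{section:positive}

Section~\ref{section:definitions} introduces matrices $F_p$ and a polynomial $D$, and Section~\ref{section:example} gives an example. In Section~\ref{section:relevance} we show that $H$ is a sum of squares minus $D$. Section~\ref{section:bounds} bounds $D$, and Section~\ref{section:finish} absorbs the bound using the traces of the $F_p$.

\subsection{Definitions of relevant matrices and polynomials}\label{section:definitions}

For polynomials $f$ and $g$, we write $f\preceq g$ if $g-f$ is a sum of squares. Such relations can be added, and can be multiplied by sums of squares. For $n\times n$ matrices with polynomial entries, let $\ip XY=\tr(XY^T)$ and $\|X\|^2=\ip XX$. Lagrange's identity gives
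\begin{equation}\label{eq:lagrange}
\ip XY^2\preceq\|X\|^2\|Y\|^2,\qquad \|XY^T\|^2\preceq\|X\|^2\|Y\|^2 .
\end{equation}
The traceless part $X^\circ=X-\frac1n\tr(X)I$ satisfies
\begin{equation}\label{eq:traceless}
\ip XY=\ip{X^\circ}{Y^\circ}+\tfrac1n\tr(X)\tr(Y).
\end{equation}

Let $M=\lceil \ell/2\rceil$. For $i,k\ge0$ with $i+k\le\ell$, let $W_{i,k}=A^iBA^{\ell-i-k}BA^k$. Summing over such pairs $(i,k)$, define
\[F_p=\sum_{i\in\{p-1,p\},\ k\ge p}W_{i,k}\qquad(0\le p\le M).\]
For $p>M$ the sum would be empty. When $\ell$ is odd, these are the polynomials in Proposition~3.3 of~\cite{CDTA}; we borrow the formula for even $\ell$. For $0\le s\le\ell$, let
\[\tau_s=\tr(A^sBA^{\ell-s}B),\qquad \mu_s=\tr\big((A^sBA^{\ell-s}B)^2\big).\]
Then $\tau_s=\tau_{\ell-s}$, $\mu_s=\mu_{\ell-s}$, and $\tr W_{i,k}=\tau_{i+k}$. Finally, let
\[\sigma=\sum_{s=0}^{\ell}\tau_s,\qquad D=\sum_{s=0}^{\ell}(-1)^s\mu_s .\]

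\subsection{An example}\label{section:example}

When $m=8$, we have $\ell=2$ and $M=1$, and
\begin{align*}
F_0&=BA^2B+BABA+B^2A^2, & \sigma&=2\tr(A^2B^2)+\tr(ABAB),\\
F_1&=BABA+B^2A^2+AB^2A, & D&=2\tr\big((A^2B^2)^2\big)-\tr\big((AB)^4\big).
\end{align*}
The next lemma says that $\tr S_{8,4}(A,B)=4\|F_0\|^2+4\|F_1\|^2-2D$. For $n=1$ and $A=B=1$, this reads $70=36+36-2$.

\subsection{Proof of relevance to~\eqref{eq:H}}\label{section:relevance}

\begin{lemma}\label{lemma:identity}
For all $\ell$ and $n$, we have $H=2\sum_{p=0}^M\|F_p\|^2-D$.
\end{lemma}
\begin{proof}
We have $\ip{W_{i,k}}{W_{i',k'}}=T(a,b,c,d)$ with
\[(a,b,c,d)=(i+i',\ \ell-i-k,\ k+k',\ \ell-i'-k').\]
We count how often a given quadruple with sum $2\ell$ arises in $\sum_p\|F_p\|^2$. Let $[\,\cdot\,]$ denote the indicator of a condition. If $a$ is even, then $i=i'=a/2$ and $p\in\{a/2,a/2+1\}$, so the conditions $k,k'\ge p$ give the count
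\[[a+b\le\ell]\,[a+d\le\ell]+[a+b<\ell]\,[a+d<\ell].\]
If $a$ is odd, then $p=(a+1)/2$ and $\{i,i'\}=\{p-1,p\}$, and the count is
\[[a+b\le\ell]\,[a+d<\ell]+[a+b<\ell]\,[a+d\le\ell].\]
With $\chi(s)=[s<\ell]+\frac12[s=\ell]$, in both cases the count equals
\[2\chi(a+b)\chi(a+d)+\tfrac12(-1)^a[a+b=\ell]\,[a+d=\ell].\]
The second term contributes $D/2$. The sum of $\chi(a+b)\chi(a+d)$ over the four rotations of $(a,b,c,d)$ is
\[\big(\chi(a+b)+\chi(c+d)\big)\big(\chi(a+d)+\chi(b+c)\big)=1,\]
so the first term contributes $H/2$.
\end{proof}

If $\ell$ is odd, then $D=0$ because $\mu_s=\mu_{\ell-s}$, and we recover the certificate of~\cite{CDTA}. If $\ell=0$, then $H=\|B^2\|^2$. For the rest of this section we therefore assume $\ell=2M$ with $M\ge1$, so that $m=4(M+1)$.

\begin{lemma}\label{lemma:traces}
We have $H\succeq \frac{m}{2n}\sigma^2+2\|F_M^\circ\|^2-D$.
\end{lemma}
\begin{proof}
The terms $W_{i,k}$ with $i+k=s$ in $\sum_pF_p$ correspond to the pairs $(i,p)$ with $i\ge 0$, $p\in\{i,i+1\}$, and $i+p\le s$. There are $s+1$ such pairs. Since $\tau_s=\tau_{\ell-s}$,
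\[\sum_{p=0}^M\tr F_p=\sum_{s=0}^\ell(s+1)\tau_s=(M+1)\sigma .\]
Thus $\sum_p(\tr F_p)^2=(M+1)\sigma^2+\sum_p(\tr F_p-\sigma)^2$. By~\eqref{eq:traceless}, it follows that $\sum_p\|F_p\|^2\succeq\frac{M+1}n\sigma^2+\|F_M^\circ\|^2$. Now apply Lemma~\ref{lemma:identity}.
\end{proof}

\subsection{Proofs of sum of squares bounds for $D$}\label{section:bounds}

Our squares come from $2\times2$ minors. Let $X\wedge Y$ be the vector with the $n^4$ coordinates
\[\tfrac1{\sqrt8}\big(X_{ik}Y_{jk'}+Y_{ik}X_{jk'}-X_{ik'}Y_{jk}-Y_{ik'}X_{jk}\big),\qquad 1\le i,j,k,k'\le n.\]
Expanding the standard inner product gives
\begin{align}
\ip{X\wedge X}{Y\wedge Y}&=\ip XY^2-\tr\big((XY^T)^2\big),\label{eq:wedge}\\
2\|X\wedge Y\|^2&=\|X\|^2\|Y\|^2+\ip XY^2-\|XY^T\|^2-\|X^TY\|^2.\notag
\end{align}
Also $\|Z\|^2-\tr(Z^2)=\frac12\|Z-Z^T\|^2$. Apply this to $Z=XY^T$ and $Z=X^TY$, whose squares have equal traces. Together with the second identity, we obtain
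\begin{equation}\label{eq:mixed}
\tr\big((XY^T)^2\big)\preceq\tfrac12\|X\|^2\|Y\|^2+\tfrac12\ip XY^2 .
\end{equation}

For $0\le i\le M$, let $X_i=A^{M-i}BA^i$. Then
\begin{equation}\label{eq:hankel}
\ip{X_i}{X_j}=\tau_{i+j},\qquad \tr\big((X_iX_j^T)^2\big)=\mu_{i+j}.
\end{equation}
For $1\le p\le M$, let $Y_p=X_{p-1}+X_p$ and $y_p=\|Y_p\|^2=\tau_{2p-2}+2\tau_{2p-1}+\tau_{2p}$. Put $\rho=\frac12\sum_{p=1}^My_p$. Since $\tau_\ell=\tau_0$, we have
\begin{equation}\label{eq:sigma}
\sigma=\tau_0+\rho .
\end{equation}
Let $e_p=\tau_0-\tau_{2p}$. Then $e_0=e_M=0$, and
\begin{equation}\label{eq:second}
2e_p-e_{p-1}-e_{p+1}=\|X_{p+1}-X_{p-1}\|^2=\|Y_{p+1}-Y_p\|^2\qquad(0<p<M).
\end{equation}
Solving this linear system gives, for $0\le p\le M$,
\begin{equation}\label{eq:green}
e_p=\sum_{j=1}^{M-1}\frac{\min(p,j)\,(M-\max(p,j))}{M}\,\|Y_{j+1}-Y_j\|^2\succeq0 .
\end{equation}

The point of the next lemma is that its constants do not depend on $M$.
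\begin{lemma}\label{lemma:alternating}
We have $D\preceq\mu_0+2\tau_0\rho-\frac14\sum_{p=1}^My_p^2$.
\end{lemma}
\begin{proof}
By~\eqref{eq:wedge} and~\eqref{eq:hankel},
\[\|X_p\wedge X_p-X_{p-1}\wedge X_{p-1}\|^2=(\tau_{2p-2}^2-2\tau_{2p-1}^2+\tau_{2p}^2)-(\mu_{2p-2}-2\mu_{2p-1}+\mu_{2p}).\]
Summing over $p$ and using $\mu_\ell=\mu_0$, we get $D-\mu_0\preceq\Delta$, where
\[\Delta=\tfrac12\sum_{p=1}^M(\tau_{2p-2}^2-2\tau_{2p-1}^2+\tau_{2p}^2).\]
Substituting $2\tau_{2p-1}=y_p-\tau_{2p-2}-\tau_{2p}$ and $\tau_{2p}=\tau_0-e_p$ gives
\[\Delta=2\tau_0\rho-\tfrac14\sum_{p=1}^My_p^2+\tfrac14\sum_{p=1}^M(e_p-e_{p-1})^2-\tfrac12\sum_{p=1}^My_p(e_{p-1}+e_p).\]
By summation by parts and~\eqref{eq:second}, the last two terms together equal
\[\tfrac14\sum_{p=1}^{M-1}e_p\big(\|Y_{p+1}-Y_p\|^2-2y_p-2y_{p+1}\big)=-\tfrac14\sum_{p=1}^{M-1}e_p\|Y_p+Y_{p+1}\|^2 .\]
This is the negative of a sum of squares by~\eqref{eq:green}.
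\end{proof}

To bound $\mu_0$ we use the traceless part of $F_M$. Let $\eta=\ip{X_0}{Y_1}=\tau_0+\tau_1$.
\begin{lemma}\label{lemma:corner}
We have $\mu_0\preceq2\|F_M^\circ\|^2+\frac12\tau_0y_1+\left(\frac12-\frac1n\right)\eta^2+\left(\frac18+\frac1n\right)\tau_0^2$.
\end{lemma}
\begin{proof}
Here $F_M=W_{M-1,M}+W_{M-1,M+1}+W_{M,M}$. Let $G=X_0X_1^T=W_{M,M-1}$ and $\nu=T(\ell,0,\ell-1,1)$. The inner products of $G$ with the three terms of $F_M$ are $\mu_1$, $\nu$, and $\nu$. Since $X_0Y_1^T=W_{M,M}+G$ and $W_{M,M}$ is symmetric, we have $\tr((X_0Y_1^T)^2)=\mu_0+2\nu+\mu_1$. Therefore
\[\ip{F_M}{G}=\tr\big((X_0Y_1^T)^2\big)-\mu_0,\qquad \tr(F_M)\tr(G)=(2\tau_0+\tau_1)\tau_1=\eta^2-\tau_0^2 .\]
By~\eqref{eq:traceless},
\[0\preceq2\|F_M^\circ+\tfrac14G^\circ\|^2=2\|F_M^\circ\|^2+\tr\big((X_0Y_1^T)^2\big)-\mu_0-\tfrac1n(\eta^2-\tau_0^2)+\tfrac18\|G^\circ\|^2 .\]
Now~\eqref{eq:mixed} gives $\tr((X_0Y_1^T)^2)\preceq\frac12\tau_0y_1+\frac12\eta^2$. Finally, $\|G^\circ\|^2\preceq\|G\|^2\preceq\tau_0\tau_2\preceq\tau_0^2$ by~\eqref{eq:traceless}, \eqref{eq:lagrange}, and~\eqref{eq:green}.
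\end{proof}

\subsection{Completion of the proof}\label{section:finish}

It suffices to treat $n=\lfloor2m/3\rfloor$, for which $\frac m{2n}\ge\frac34$. Lemmas~\ref{lemma:traces}, \ref{lemma:alternating}, and~\ref{lemma:corner}, together with~\eqref{eq:sigma}, give $H\succeq U$, where
\[U=\tfrac34(\tau_0+\rho)^2-2\tau_0\rho+\tfrac14\sum_{p=1}^My_p^2-\tfrac12\tau_0y_1-\left(\tfrac12-\tfrac1n\right)\eta^2-\left(\tfrac18+\tfrac1n\right)\tau_0^2 .\]

If $M=1$, then $n=5$, $y_1=2\rho$, and $\eta=\rho$. Hence
\[U=\tfrac1{40}\big(17\tau_0^2-60\tau_0\rho+58\rho^2\big),\]
which is a sum of squares because $17\cdot58>30^2$.

If $M\ge2$, then $n\ge8$. Since $y_M=y_1$, we have $\sum_py_p^2\succeq2y_1^2$ and $\rho\succeq y_1\succeq0$. Also $\eta^2\preceq\tau_0y_1$ by~\eqref{eq:lagrange}. Hence
\begin{align*}
U&\succeq\tfrac34(\tau_0+\rho)^2-2\tau_0\rho+\tfrac12y_1^2-\tau_0y_1-\tfrac14\tau_0^2\\
&=\tfrac12\left(\tau_0-y_1-\tfrac12\rho\right)^2+\tfrac18\rho^2+\tfrac12\rho(\rho-y_1)\succeq0 .
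\end{align*}
This proves Theorem~\ref{theorem:positive}. \qed

\section{Some remarks}\label{section:remarks}

The linear range comes from Lemma~\ref{lemma:traces}. There are $m/4$ matrices $F_p$, and their traces average to $\sigma$, so their scalar parts supply a multiple of $\sigma^2$ of order $m/n$. Removing $D$ costs only a bounded multiple of $\sigma^2$. For fixed $n$, a higher degree therefore helps: all even $m\ge\max(4,3n/2)$ are covered.

One may assume that $A$ is diagonal when proving non-negativity. The diagonalizing basis is not polynomial in the entries of $A$, however, so a sum of squares certificate for diagonal $A$ does not automatically give one for general $A$. Each of our theorems takes the stronger option: Theorem~\ref{theorem:positive} concerns general $A$, and Theorem~\ref{theorem:negative} concerns diagonal $A$.

\section{Proof of Theorem~\ref{theorem:negative}}\label{section:negative}

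In this section $8$ divides $m$, so $\ell=2M$ with $M$ \emph{odd}. As in the non-commutative arguments of~\cite{CDTA,Landweber}, extreme monomials force many entries of any Gram matrix. In commuting variables there is additional freedom, coming from products of entries of $B$ with disjoint indices. We measure it by a number $\theta$, and obtain two bounds on $\theta$ that conflict when $n\ge3m+5$.

\subsection{Definitions of relevant vectors}

Let $n\ge4$, let $A=\operatorname{diag}(a_1,\dots,a_n)$, and let $B$ have zero diagonal and entries $b_{ij}=b_{ji}$. Write $h(x,y,u,v)$ for the sum of all monomials of degree $2\ell$ in four variables. Then
\[H=\sum_{i,k,j,k'}h(a_i,a_j,a_k,a_{k'})\,b_{ik}b_{kj}b_{jk'}b_{k'i}.\]
Suppose $H=\|q\|^2$, where $q$ is a vector of real polynomials. The coefficient of each monomial in $q$ is a vector in Euclidean space. We use the standard averaging over a symmetry group (see~\cite{GP}): replace $q$ by the concatenation of its $n!$ relabelings, divided by $\sqrt{n!}$. The inner product of the coefficients of two monomials is then unchanged when both are relabeled by the same permutation. We refer to this property as \emph{symmetry}.

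If a sum of squares is homogeneous of degree $2s$ in some subset of the variables, then each polynomial being squared is homogeneous of degree $s$ in those variables. This is because the squares of the parts of highest degree cannot cancel, and neither can those of lowest degree. Thus
\[q=\sum d_{ik}\,b_{ik}^2+\sum f_{ikj}\,b_{ik}b_{kj}+\sum g_{ik,jk'}\,b_{ik}b_{jk'},\]
where the indices in each term are distinct, each monomial in the $b$ variables is listed once, and the coefficients are vectors of forms of degree $\ell$ in the $a$ variables. Names for the same coefficient, such as $d_{ik}$ and $d_{ki}$, are identified.

Take distinct $i,j,k,k'$ and write $(x,y,u,v)=(a_i,a_j,a_k,a_{k'})$. The coefficients of $b_{ik}^4$, $b_{ik}^2b_{kj}^2$, $b_{ik}^2b_{jk'}^2$, and $b_{ik}b_{kj}b_{jk'}b_{k'i}$ in $H=\|q\|^2$ give
\begin{align}
\|d_{ik}\|^2&=2h(x,x,u,u),\label{eq:edge}\\
\|f_{ikj}\|^2+2\ip{d_{ik}}{d_{kj}}&=4h(x,y,u,u),\label{eq:path}\\
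\|g_{ik,jk'}\|^2+2\ip{d_{ik}}{d_{jk'}}&=0,\label{eq:disjoint}\\
\ip{f_{ikj}}{f_{ik'j}}+\ip{f_{kik'}}{f_{kjk'}}+\ip{g_{ik,jk'}}{g_{ik',jk}}&=4h(x,y,u,v).\label{eq:cycle}
\end{align}
Apply the observation on homogeneity to the first three equations in turn. It shows that $d_{ik}$ involves only $x,u$, that $f_{ikj}$ involves only $x,y,u$, and that
\begin{equation}\label{eq:bidegree}
g_{ik,jk'}\text{ is homogeneous of degree $M$ in $(x,u)$ and of degree $M$ in $(y,v)$.}
\end{equation}
Let $\theta$ be the squared norm of the coefficient of $a_i^Ma_j^M$ in $g_{ik,jk'}$. By symmetry it does not depend on the indices.

Now take $(i,j)=(1,2)$ and write $f_k(x,y,u)=f_{1k2}$ for $k\ge3$. For distinct $k,k'\ge3$, let
\[K(x,y;u,v)=\ip{f_k(x,y,u)}{f_{k'}(x,y,v)},\qquad E(x,y,u,v)=\ip{g_{1k,2k'}}{g_{1k',2k}} .\]
By symmetry, these do not depend on $k$ and $k'$, the polynomial $K$ is invariant under $x\leftrightarrow y$ and under $u\leftrightarrow v$, and~\eqref{eq:cycle} becomes
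\begin{equation}\label{eq:K}
K(x,y;u,v)+K(u,v;x,y)+E(x,y,u,v)=4h(x,y,u,v).
\end{equation}
From~\eqref{eq:bidegree} we read off the following facts, for some real numbers $\alpha$ and $\beta$:
\begin{itemize}
\item $E$ has degree at most $\ell$ in $y$, and $E(0,y,u,0)=0$;
\item $E(x,y,0,0)=\alpha x^\ell y^\ell$;
\item the coefficient of $y^\ell$ in $E(0,y,u,v)$ is $\beta u^Mv^M$.
\end{itemize}
Here $\alpha$ is the inner product of the coefficients of $x^My^M$ in $g_{1k,2k'}$ and $g_{1k',2k}$. Likewise $\beta$ is the inner product of the coefficient of $u^My^M$ in the former with that of $v^My^M$ in the latter. All four vectors have squared norm $\theta$, so
\begin{equation}\label{eq:alphabeta}
|\alpha|\le\theta,\qquad|\beta|\le\theta .
\end{equation}
Finally, define constant vectors $c_{k,s}$ and $z_k$ by
\[f_k(0,y,u)=\sum_{s=0}^\ell c_{k,s}\,y^su^{\ell-s},\qquad z_k=f_k(1,-1,0).\]

\subsection{Inner products forced by coefficient matching}

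\begin{lemma}\label{lemma:rigid}
There is a vector $e$ with $\|e\|^2=4$ such that, for every $k\ge3$,
\[c_{k,s}=e\quad(M<s\le\ell),\qquad \ip{c_{k,s}}e=4\quad(1\le s\le\ell),\qquad \ip{c_{k,0}}e=2 .\]
\end{lemma}
\begin{proof}
The polynomials $K(u,v;x,y)$, $E$, and $\ip{d_{1k}}{d_{k2}}$ have degree at most $\ell$ in $y$. Setting $x=0$ and comparing higher powers of $y$ in~\eqref{eq:K} and~\eqref{eq:path}, we find
\begin{align}
\ip{c_{k,s}}{c_{k',s'}}&=4&&(k\ne k',\ s+s'>\ell),\label{eq:high1}\\
\sum_{s+s'=p}\ip{c_{k,s}}{c_{k,s'}}&=4(2\ell-p+1)&&(\ell<p\le2\ell).\label{eq:high2}
\end{align}
The sum in~\eqref{eq:high2} has $2\ell-p+1$ terms. For $p=2\ell$, we get $\|c_{k,\ell}\|^2=4=\ip{c_{k,\ell}}{c_{k',\ell}}$, so all the $c_{k,\ell}$ equal one vector $e$. Then~\eqref{eq:high1} gives $\ip{c_{k,s}}e=4$ for $s\ge1$.

We continue by downward induction. Let $M<s<\ell$, and suppose $c_{k,s'}=e$ for all $s'>s$. In~\eqref{eq:high2} with $p=2s$, every term other than $\|c_{k,s}\|^2$ pairs $e$ with a vector $c_{k,s''}$ with $s''\ge2s-\ell\ge1$, and so equals $4$. Thus $\|c_{k,s}\|^2=4$. Since $\ip{c_{k,s}}e=\|e\|^2=4$, it follows that $c_{k,s}=e$.

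Lastly, set $x=v=0$ in~\eqref{eq:K}. This gives $K(0,y;u,0)+K(0,u;y,0)=4h(0,y,u,0)$. The coefficient of $y^\ell u^\ell$ shows that $2\ip{c_{k,0}}e=4$.
\end{proof}

Put $w_k=c_{k,M}-e$, which is orthogonal to $e$. For all $k,k'\ge3$, equal or not, Lemma~\ref{lemma:rigid} gives
\begin{equation}\label{eq:anti}
\ip{c_{k,s}}{c_{k',\ell-s}}=\begin{cases}2&\text{if }s\in\{0,\ell\},\\ 4+\ip{w_k}{w_{k'}}&\text{if }s=M,\\ 4&\text{otherwise.}\end{cases}
\end{equation}

\subsection{Consequences of positive semidefiniteness}

Let $R=\|z_k\|^2+\|c_{k,0}\|^2+\|w_k\|^2$. By symmetry, $R$ does not depend on $k$.

\begin{lemma}\label{lemma:lower}
We have $(n-3)(4-3\theta)\le2R$.
\end{lemma}
\begin{proof}
Let $k\ne k'$. Evaluate~\eqref{eq:K} at $(x,y,u,v)=(1,-1,0,0)$. Since $\ell$ is even, we get
\begin{equation}\label{eq:diagonal}
\ip{z_k}{z_{k'}}+\ip{c_{k,0}}{c_{k',0}}=4-\alpha .
\end{equation}
Next set $(x,u,v)=(0,1,-1)$ in~\eqref{eq:K} and take the coefficient of $y^\ell$:
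\[\sum_{s=0}^\ell(-1)^s\ip{c_{k,s}}{c_{k',\ell-s}}+\ip{z_k}{c_{k',0}}+(-1)^M\beta=4 .\]
By~\eqref{eq:anti}, the sum over $s$ equals $(-1)^M\ip{w_k}{w_{k'}}$. Because $M$ is odd,
\begin{equation}\label{eq:cross}
\ip{z_k}{c_{k',0}}=4+\beta+\ip{w_k}{w_{k'}} .
\end{equation}
Consider the concatenated vectors $\omega_k=(z_k-c_{k,0},\ \sqrt2\,w_k)$. They satisfy $\|\omega_k\|^2\le2R$. By~\eqref{eq:diagonal}, \eqref{eq:cross}, and~\eqref{eq:alphabeta},
\[\ip{\omega_k}{\omega_{k'}}=-4-\alpha-2\beta\le3\theta-4 .\]
Therefore
\[0\le\frac1{n-2}\Big\|\sum_{k=3}^n\omega_k\Big\|^2\le2R+(n-3)(3\theta-4).\qedhere\]
\end{proof}

\begin{lemma}\label{lemma:upper}
We have $(n-3)\theta\le4m-R+\dfrac{8(m-3)}{n-2}$.
\end{lemma}
\begin{proof}
For each ordered pair $(i,k)$ of distinct indices, let $\delta_{ik}$ be the coefficient of $a_i^\ell$ in $d_{ik}$. Note that $h(1,1,0,0)=2\ell+1=m-3$. Evaluating~\eqref{eq:edge} and~\eqref{eq:disjoint} at $x=y=1$ and $u=v=0$ gives, for distinct indices,
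\[\|\delta_{ik}\|^2=2(m-3),\qquad \ip{\delta_{ik}}{\delta_{jk'}}=-\theta/2 .\]
We now use~\eqref{eq:path} three times. We evaluate it at $(x,y,u)=(0,0,1)$, evaluate it at $(1,-1,0)$, and take its coefficient of $y^\ell u^\ell$ with the help of~\eqref{eq:anti}. This gives
\begin{align*}
\|c_{k,0}\|^2+2\ip{\delta_{k1}}{\delta_{k2}}&=4(m-3),\\
\|z_k\|^2+2\ip{\delta_{1k}}{\delta_{2k}}&=4,\\
4\ell+\|w_k\|^2+2\ip{\delta_{k1}}{\delta_{2k}}&=4(\ell+1).
\end{align*}
By symmetry, it follows for every $k\ge3$ that
\[\ip{\delta_{12}}{\delta_{1k}+\delta_{k2}+\delta_{k1}+\delta_{2k}}=2m-\tfrac12\|c_{k,0}\|^2-\tfrac12\|z_k\|^2-\|w_k\|^2\le2m-\tfrac12R .\]
Moreover $\ip{\delta_{12}}{\delta_{12}+\delta_{21}}\le4(m-3)$ by the Cauchy-Schwarz inequality. Let $\delta$ be the sum of all $n(n-1)$ vectors $\delta_{ik}$. Using symmetry once more,
\[0\le\frac{\|\delta\|^2}{n(n-1)}=\ip{\delta_{12}}{\delta}\le4(m-3)+(n-2)\left(2m-\tfrac12R\right)-\tfrac12(n-2)(n-3)\theta .\]
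Multiplying by $2/(n-2)$ proves the lemma.
\end{proof}

Since $R\ge0$, Lemmas~\ref{lemma:lower} and~\ref{lemma:upper} combine to give
\[4(n-3)\le2R+3(n-3)\theta\le12m+\frac{24(m-3)}{n-2}.\]
If $n\ge3m+5$, the left side is at least $12m+8$, while the right side is less than $12m+8$. This contradiction shows that the restriction of $H$ is not a sum of squares. Restricting variables preserves sums of squares, so Theorem~\ref{theorem:negative} follows. \qed

\section{Concluding remarks}

Question~4.1 of~\cite{KMZ} asks for Gram matrices with non-negative integer entries, for all even $m$ and $r$ and all $n$. The last section of~\cite{KMZ} proposes a variant for diagonal $A$. By Theorem~\ref{theorem:negative}, both fail for $r=4$ and every positive multiple $m$ of $8$, even if real entries are allowed.

We have not determined $N(m)$ exactly, and we have no reason to think that the constants $2/3$ and $3$ in Corollary~\ref{corollary:threshold} are optimal. We also have no upper bound when $m\equiv4\pmod8$. There Theorem~\ref{theorem:positive} applies, but $M$ is even, and the term $\ip{w_k}{w_{k'}}$ in~\eqref{eq:cross} changes sign. The difference may be real. We recall a computer-assisted non-commutative certificate for the single case $m=12$ in the work of Cafuta, Klep, and Povh, although we have not rechecked it and do not use it.
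\begin{question}
Is $N(m)=\infty$ for every $m\equiv4\pmod8$?
\end{question}

\end{document}
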